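# Minimax trend estimation from static and roving sensors under exponential spatio-temporal covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal trends are often estimated from sensors that move through a correlated error field. Existing semiparametric theory does not say how much could be gained from other estimators or other paths. We study the minimax risk over all estimators and all adaptive designs for speed-limited sensors. The trend is periodic with Sobolev smoothness $\alpha>1/2$, the errors are Gaussian with exponential covariance and a nugget, and all other parameters are known. In units of the correlation ranges, let $B$ be the duration, let $v_j$ be the speed limits, and put $W=\sum_j(1+v_j)$. In at most three spatial dimensions, with $W=o(B^{2\alpha})$, a large region and dense readings, we find the exact asymptotic constant, and straight sweeps attain it. The proof rests on a sharp inequality, which implies that a curve of length $L$ in Euclidean space of dimension at most four has magnitude at most $1+L/2$. For $W\ge B^{2\alpha}$ and equal speeds, we prove a lower bound of order $W^{-1}$ times a squared logarithm. Given enough room, unlimited readings and at least logarithmically many sensors, paths that revisit sites at many time scales attain this order.

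*Keywords:* Magnitude; Minimax risk; Poisson hyperplanes; Sampling design; Spatio-temporal statistics

## 1. Introduction

In this paper, we ask how accurately a temporal trend can be estimated by a given collection of static and roving sensors. Such networks are used, for example, to monitor occupational hazards [15]. Liu et al. [14] modeled their readings by a partially linear mean and a continuously indexed Gaussian error process. For a local linear estimate of the trend, they derived the asymptotic distribution and an optimal bandwidth, with integrated squared error of order $N^{-4/5}$ from $N$ readings. The constant depends on the design through a limit that is assumed to exist. Their theory therefore leaves open how far the error can be reduced by reading more often, by steering the sensors, or by using the covariance in the smoother.

Optimal design under correlated errors is well developed on an interval [see, e.g., 6]. Baran and Stehlík [2] treated Ornstein–Uhlenbeck sheets observed on monotonic sets. For moving sensors, Gröchenig et al. [10] studied trajectories for sampling bandlimited fields, and Aretz et al. [1] optimized paths numerically in Bayesian inverse problems. A bound for arbitrary paths faces a particular difficulty. Bending a path brings its points closer together, which increases the variance of any average with positive weights. However, generalized least squares weights can be negative, and extra correlation can then be useful.

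For an exponential covariance, the information about a constant mean is the *magnitude* of the set of sampling points [12]. Gomi and Meckes [9] showed that, in spaces of negative type, magnitude is at most the number of points. Other upper bounds use the intrinsic volumes of the convex hull [13,16], and can grow much faster than the length of a path. A tree of length $L$ with its intrinsic metric has magnitude $1+L/2$ [4,12]. Finch [7] bounded the related distance integrals of signed measures in the plane by the perimeter of the convex hull. We prove that $1+L/2$ bounds the magnitude of every curve of length $L$ under the ambient metric, in dimension at most four, for a class of norms that includes the Euclidean and space–time norms. To our knowledge, this inequality is new.

From this inequality we obtain a lower bound for all estimators and all adaptive designs, in at most three spatial dimensions and for networks below a critical size. In a large region, straight sweeps attain it exactly when readings are dense, and within a factor of $1.21$ when their spacing is bounded. Above the critical size the rate itself changes. We determine the new rate for sensors of equal speed and unlimited readings, provided there are enough sensors and enough room.

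Section 2 describes the model and the designs. Section 3 gives the information inequality and the lower bound, and Section 4 treats the choice of paths. All proofs are in Appendix A.

## 2. Model and sampling design

### 2.1. Spatio-temporal model

Following [14], a reading at $(\boldsymbol s_i,t_i)\in[0,1]^d\times[0,1]$ is

$$y_i=\boldsymbol x(\boldsymbol s_i,t_i)^\top\boldsymbol\beta+f(t_i)+\varepsilon_1(\boldsymbol s_i,t_i)+\varepsilon_{2,i}.$$

The nugget errors $\varepsilon_{2,i}$ are iid $N(0,\sigma_0^2)$ with $\sigma_0>0$, independent of the centered Gaussian field $\varepsilon_1$. As in the expanding distance framework [5], the covariance of $\varepsilon_1$ is $g(A\|\boldsymbol s-\boldsymbol s'\|,B|t-t'|)$ for scale factors $A$ and $B$. We assume that

$$g(x,u)=\int e^{-ax-bu}\,\mu(da,db)$$

for a finite nonzero measure $\mu$ on $[1,\infty)^2$. The *exponential case* $g(x,u)=\sigma_1^2e^{-x-u}$ is the model COV-1 of [14]. Other choices of $\mu$ give nonseparable models, as well as products of Matérn functions of smoothness at most $1/2$.

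We treat $\boldsymbol\beta$ and the covariance as known, and subtract the regression term. Our lower bounds hold a fortiori when they are unknown.

Let $\phi_0=1$, and let $\phi_k(t)=\sqrt2\cos(2\pi kt)$ and $\phi_{-k}(t)=\sqrt2\sin(2\pi kt)$ for $k\ge1$. For $\alpha>1/2$ and $Q>0$, the trend belongs to

$$\mathcal F=\Big\{f=\sum_k\theta_k\phi_k:\ \sum_k(2\pi|k|)^{2\alpha}\theta_k^2\le Q\Big\}.$$

### 2.2. Designs and minimax risk

Write $\boldsymbol z_i=A\boldsymbol s_i$ and $u_i=Bt_i$. There are $m$ sensors with speed limits $v_1,\dots,v_m\ge0$, where $v_j=0$ describes a static sensor. A set of readings is *admissible* if $\|\boldsymbol z_i-\boldsymbol z_{i'}\|\le v_j|u_i-u_{i'}|$ whenever readings $i$ and $i'$ both come from sensor $j$.

A *design* chooses the sensor, location and time of each reading as a measurable function of the preceding readings and an independent random seed. It must always produce an admissible set. Define

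$$\mathcal R_N=\inf\ \sup_{f\in\mathcal F}\mathrm E\int_0^1(\widehat f-f)^2,\qquad \mathcal R_\infty=\inf_N\mathcal R_N,$$

where the first infimum is over all designs with $N$ readings and all estimators. Readings can be repeated and then ignored, so $\mathcal R_N$ is nonincreasing in $N$. Finally, let

$$W=\sum_{j=1}^m(1+v_j),\qquad \Lambda(a,b)=B\sum_{j=1}^m(av_j+b).$$

Thus $\Lambda(a,b)$ bounds the total path length in the norm $a\|\boldsymbol z\|+b|u|$, and $\Lambda(1,1)=BW$.

## 3. Asymptotic lower bound

### 3.1. Asymptotic framework

The quantities $A,B,N,m$ and $v_j$ depend on a stage $n\to\infty$, while $\alpha,Q,d,\sigma_0$ and $\mu$ are fixed. We use the following conditions.

(A.1) $B\to\infty$ and $W=o(B^{2\alpha})$.

(A.2) $BW=\mathcal O(N)$.

(A.3) $\max_j(1+v_j)=o(A)$ and $W=o(A^d)$.

Under (A.1), the optimal smoothing window covers many temporal ranges. By (A.2), the average distance between successive readings is bounded, and it may tend to zero. Condition (A.3) gives the sensors room to avoid each other, and is needed only for upper bounds.

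### 3.2. An information inequality

Consider a norm on $\mathbb R^D$ of the form

$$|\boldsymbol x|_*=\int|\boldsymbol x^\top\boldsymbol e|\,\eta(d\boldsymbol e),\tag{1}$$

where $\eta$ is a finite measure on the unit sphere. Examples are the Euclidean norm and, with $D=d+1$, the norm $a\|\boldsymbol z\|+b|u|$. Let

$$\kappa(\ell)=\min\{\ell/2,\ 1-e^{-\ell}\}.$$

**Theorem 1.** *Let $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb R^D$ be the vertices of a forest with $m$ trees, whose edges have lengths $\ell_e$ in a norm of the form (1). If $D\le4$, then for all real $w_1,\dots,w_N$,*

$$\Big(\sum_iw_i\Big)^2\le\Big\{m+\sum_e\kappa(\ell_e)\Big\}\sum_{i,j}w_iw_je^{-|\boldsymbol x_i-\boldsymbol x_j|_*}.\tag{2}$$

*If $D>4$, the same holds with $\ell/2$ replaced by $(1-2D^{-1/2}+2D^{-1})\ell$ in $\kappa$.*

The magnitude of a compact set is the supremum, over its finite subsets and all weights, of the left side of (2) divided by the double sum. Hence, for $D\le4$, a curve of length $L$ has magnitude at most $1+L/2$. A straight segment has exactly this magnitude [12], so the constant $1/2$ is sharp. Negative weights cannot be ignored here. For the vertices and center of a small Euclidean equilateral triangle, the optimal weight at the center is already negative.

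The proof represents the covariance by a Poisson hyperplane tessellation, an idea that goes back to Switzer [18]. Counting the cells visited by the curve gives only $1+L$. We gain the factor $1/2$ through a mean-zero correction on each cell, whose cost is controlled by the cycles in the graph of visited cells.

### 3.3. A lower bound for all designs

For $\tau>0$, define $k_\tau$ and $P(\tau)$ by

$$\frac{2\alpha(2\pi)^{2\alpha}\,\tau k_\tau^{2\alpha+1}}{(\alpha+1)(2\alpha+1)}=Q,\qquad P(\tau)=\frac{2\alpha\tau k_\tau}{\alpha+1}=\{(2\alpha+1)Q\}^{\frac1{2\alpha+1}}\Big\{\frac{\alpha\tau}{\pi(\alpha+1)}\Big\}^{\frac{2\alpha}{2\alpha+1}}.\tag{3}$$

This is Pinsker's asymptotic minimax risk in white noise of variance $\tau$ [17]. Put

$$\underline\tau=\frac1N\Big[\sigma_0^2+\int\frac{\mu(da,db)}{\kappa\{\Lambda(a,b)/N\}}\Big],\qquad \overline\tau=\frac1N\Big[\sigma_0^2+\int\coth\Big\{\frac{\Lambda(a,b)}{2N}\Big\}\mu(da,db)\Big].$$

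**Theorem 2.** *If $d\le3$ and (A.1)–(A.2) hold, then $\mathcal R_N\ge\{1+o(1)\}P(\underline\tau)$.*

The bound has order $(BW)^{-2\alpha/(2\alpha+1)}$. For $\alpha=2$ and $N\asymp BW$, this is the rate $N^{-4/5}$ of [14]. Taking more readings does not improve the order.

## 4. Selection of sensor paths

### 4.1. Asymptotically optimal paths

In the *sweep design*, we let $r\to\infty$ slowly and assign to sensor $j$ a segment of length $v_jr$ in $[0,A]^d$. Different segments are at least $r$ apart. Each sensor moves back and forth on its segment at full speed, and reads at the times $t=i/N_j$, $0\le i<N_j$, where $N_j=\lfloor N(1+v_j)/W\rfloor$. With $N'=\sum_jN_j$, the estimator is

$$\widehat f=\sum_k\big(1-|k/k_{\overline\tau}|^\alpha\big)_+\widehat\theta_k\phi_k,\qquad \widehat\theta_k=\frac1{N'}\sum_iy_i\phi_k(t_i).\tag{4}$$

**Theorem 3.** *Assume (A.1)–(A.3), and suppose that the covariance is exponential or that all speed limits are equal. Under the sweep design, the maximal risk of (4) is at most $\{1+o(1)\}P(\overline\tau)$, and $\overline\tau\le1.21\,\underline\tau$. If also $d\le3$ and $N/(BW)\to\infty$, then*

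$$\mathcal R_N\sim\mathcal R_\infty\sim P(\tau^*),\qquad \tau^*=2\int\frac{\mu(da,db)}{\Lambda(a,b)},$$

*and the sweep design with (4) is asymptotically minimax.*

In the exponential case, $\tau^*=2\sigma_1^2/(BW)$. Under the conditions for the exact constant, a roving sensor of speed $v$ is therefore worth $1+v$ static sensors, and no adaptive route makes it worth more. For a common speed $v$, we have $\tau^*=(mB)^{-1}\int_{-\infty}^\infty g(v|u|,|u|)\,du$, which integrates the covariance along a straight path.

For a numerical comparison, take $\alpha=2$ and evaluate the asymptotic mean integrated squared error in Section 4.1 of [14] with $\int(f'')^2=Q$ and variance term $\overline\tau h^{-1}\int K^2$. Its minimum over $h$ is about $1.09P(\overline\tau)$ for the Epanechnikov kernel, and about $1.40P(\overline\tau)$ for the bimodal kernel used there.

The factor $1.21$ would disappear if (2) held with $\tanh(\ell/2)$ in place of $\kappa(\ell)$. We have not proved this, nor the constant $1/2$ for $D>4$.

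### 4.2. Paths for large networks

The order $B^{2\alpha}$ in (A.1) marks a change of rate.

**Theorem 4.** *Suppose that the covariance is exponential, all speed limits equal $v$, $B\ge1$ and $W\ge B^{2\alpha}$. Let*

$$\Omega=\min\{1+v,\ W^{1/(2\alpha)}/B\},\qquad J=2+\lceil\log_2\Omega\rceil.$$

*Then $\mathcal R_\infty\ge cJ^2/W$ for every $d\ge1$. If also $m\ge J$, $A\ge2(1+v)$ and $A^d\ge2W$, then $\mathcal R_\infty\le CJ^2/W$. The positive constants $c$ and $C$ depend only on $\alpha,Q,d$ and $\sigma_1$.*

When $W/B^{2\alpha}\to\infty$, this rate is of smaller order than $(BW)^{-2\alpha/(2\alpha+1)}$. The gain comes from returning to a site before the error there has changed much. Each return time serves mainly one octave of frequencies, so the travel budget has to be shared among about $J$ octaves. Lemma 4 shows that no design avoids this trade-off.

## Appendix A. Technical details

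Throughout, $c$ and $C$ denote positive constants. For a set of readings, $\boldsymbol\Gamma$ is the error covariance matrix, $\boldsymbol\phi_k=(\phi_k(t_i))_i$, and

$$I_k=\boldsymbol\phi_k^\top\boldsymbol\Gamma^{-1}\boldsymbol\phi_k=\sup_{\boldsymbol w\ne\boldsymbol 0}\frac{(\boldsymbol w^\top\boldsymbol\phi_k)^2}{\boldsymbol w^\top\boldsymbol\Gamma\boldsymbol w}.$$

We have $2/\ell\le1/\kappa(\ell)\le\coth(\ell/2)\le2/\ell+1$ and $BW\le\Lambda(a,b)\le\max(a,b)BW$. Hence (A.1)–(A.2) imply

$$\tau^*\le\underline\tau\le\overline\tau\le\tau^*+C/N,\qquad \tau^*\asymp\overline\tau\asymp(BW)^{-1}.\tag{5}$$

In particular, $k_{\underline\tau}$ and $k_{\overline\tau}$ tend to infinity and are $o(B)$.

**The tessellation.** For a norm (1), let $\nu$ be the image of $\eta(d\boldsymbol e)\,dy$ under $(\boldsymbol e,y)\mapsto\{\boldsymbol x:\boldsymbol x^\top\boldsymbol e=y\}$. Restrict it to the hyperplanes meeting a ball that contains all the $\boldsymbol x_i$, so that it is finite. The hyperplanes separating $\boldsymbol x_i$ from $\boldsymbol x_j$ have measure $|\boldsymbol x_i-\boldsymbol x_j|_*$.

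Let $\mathcal H$ be a Poisson process with intensity $\nu$. Its *cells* are the components of the complement of its hyperplanes. Then

$$\Pr(\boldsymbol x_i\text{ and }\boldsymbol x_j\text{ lie in the same cell})=e^{-|\boldsymbol x_i-\boldsymbol x_j|_*}.\tag{6}$$

The Mecke formula [11, Chapter 4] states that, for measurable $\Psi\ge0$,

$$\mathrm E\sum_{\text{distinct }H_1,\dots,H_k\in\mathcal H}\Psi(\mathcal H\setminus\{H_1,\dots,H_k\},H_1,\dots,H_k)=\mathrm E\int\Psi(\mathcal H,H_1,\dots,H_k)\,d\nu^k.$$

Let $G$ be the union of the points $\boldsymbol x_i$ and some segments joining them. The offsets $y$ have a continuous distribution. Therefore, almost surely, no hyperplane contains an $\boldsymbol x_i$, no two meet $G$ at the same point, and no $D+1$ have a common point.

For an open set $U$, let $\chi(U,H)$ be the indicator that $G\cap H\cap U\ne\emptyset$, and put $\lambda(U)=\int\chi(U,H)\,\nu(dH)$. Define a simple graph $\mathcal G$ as follows.

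- Its vertices are the cells that meet $G$.
- Its edges are the pairs $(H,U)$ with $H\in\mathcal H$, $U$ a cell of $\mathcal H\setminus\{H\}$, and $\chi(U,H)=1$. Such an edge joins the two halves of $U$. Both halves meet $G$, because a segment crosses $H$ inside $U$.

Let $q(U,H,H')\in\{0,1,2\}$ be the number of open sides of $H'$ that meet $G\cap H\cap U$. A *square* consists of a pair $\{H,H'\}\subset\mathcal H$ and a cell $U$ of $\mathcal H\setminus\{H,H'\}$ with $q(U,H,H')=q(U,H',H)=2$. The four quadrants of $U$ then form a 4-cycle in $\mathcal G$.

Write $F_0,F_1,F_2$ and $Z$ for the numbers of vertices, edges, squares and components of $\mathcal G$. Let $\deg U$ be the degree of $U$, taken as zero if $U$ misses $G$.

**Lemma 1.** *Almost surely, $F_2\le(D/2)(F_1-F_0+Z)$.*

**Proof.** Order the cells by their Euclidean distance from the origin, breaking ties arbitrarily. Let $\boldsymbol x$ be the point of $\overline U$ nearest to the origin, and let $U'$ be a neighbor of $U$ across a hyperplane that does not contain $\boldsymbol x$. The convex set $\overline U\cup\overline{U'}$ coincides with $\overline U$ near $\boldsymbol x$, so $\boldsymbol x$ is also its unique nearest point. Since $\boldsymbol x\notin\overline{U'}$, the cell $U'$ comes later than $U$. Edges from $U$ to earlier vertices therefore use hyperplanes through $\boldsymbol x$, and there are at most $D$ of them.

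Form a graph $\mathcal L_U$ whose nodes are these edges. For each square whose latest vertex is $U$, link the two edges of the square at $U$. A vertex and two hyperplanes determine the square, so $\mathcal L_U$ is simple. A component with $j\le D$ nodes has at most $j(j-1)/2\le(D/2)(j-1)$ links. Choosing a spanning forest in every $\mathcal L_U$ thus selects at least $2F_2/D$ squares.

The selected squares are linearly independent in the cycle space of $\mathcal G$ modulo 2. Indeed, take a nonempty subfamily, and let $U$ be the latest vertex occurring in it. Its members that contain $U$ form a nonempty forest in $\mathcal L_U$. A leaf of this forest is an edge of $\mathcal G$ that lies in exactly one member of the subfamily, so the sum is nonzero. The cycle space has dimension $F_1-F_0+Z$, which proves the lemma. □

**Lemma 2.** *Let $U_i$ be the cell containing $\boldsymbol x_i$. With sums taken over all cells,*

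$$\mathrm E\{\lambda(U_i)-\deg U_i\}=0,\qquad \mathrm E\sum_U\{\lambda(U)-\deg U\}=-\mathrm EF_1,\qquad \mathrm E\sum_U\{\lambda(U)-\deg U\}^2=2\mathrm EF_1+2\mathrm EF_2.$$

**Proof.** All expectations are finite, since there are at most $2^{\#\mathcal H}$ cells. The degree of $U_i$ is the sum over $H\in\mathcal H$ of $\chi(U,H)$, where $U$ is the cell of $\mathcal H\setminus\{H\}$ containing $\boldsymbol x_i$. The Mecke formula gives the first identity. It also gives $\mathrm EF_1=\mathrm E\sum_U\lambda(U)$, and the second identity follows from $\sum_U\deg U=2F_1$.

For the third, write $\chi=\chi(U,H)$, $\chi'=\chi(U,H')$, $q=q(U,H,H')$ and $q'=q(U,H',H)$. Let $[\,\cdot\,]$ denote $\mathrm E\sum_U\iint\cdot\ \nu(dH)\nu(dH')$. We claim that

$$\mathrm E\sum_U\lambda(U)^2=[\chi\chi'],\qquad \mathrm E\sum_U\lambda(U)\deg U=[\chi q']=[q\chi'],\qquad \mathrm E\sum_U\deg U(\deg U-1)=[qq'].$$

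The first formula holds by definition. For the second, sum over edges $(H,U)$. The values of $\lambda$ on the two halves of $U$ add up to $\int q'\,\nu(dH')$, and the Mecke formula applies.

For the third formula, two distinct edges at a vertex use distinct hyperplanes $H,H'$ and lie in one cell $U$ of $\mathcal H\setminus\{H,H'\}$. This cell contains $q$ edges across $H$ and $q'$ edges across $H'$. Each edge of the first kind shares exactly one vertex with each edge of the second kind. The Mecke formula with $k=2$ proves the claim.

Combining these formulas gives

$$\mathrm E\sum_U\{\lambda(U)-\deg U\}^2=2\mathrm EF_1+[(q-\chi)(q'-\chi')].$$

Almost everywhere $\chi=\min(q,1)$ and $\chi'=\min(q',1)$, so the product is the indicator of $q=q'=2$. By the Mecke formula, the last term is $2\mathrm EF_2$. □

**Proof of Theorem 1.** Let $p=\max(D,4)^{-1/2}$ and $\gamma=1-2p+2p^2$, so that $\gamma=1/2$ for $D\le4$. Call an edge of the forest short if $\gamma\ell_e\le1-e^{-\ell_e}$, and long otherwise. Let $G$ consist of all the points and the short edges. For cells that meet $G$, put

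$$\psi(U)=1+p\{\lambda(U)-\deg U\},\qquad w(U)=\sum_{\boldsymbol x_i\in U}w_i.$$

Lemma 2 gives $\mathrm E\psi(U_i)=1$, and hence $\sum_iw_i=\mathrm E\sum_Uw(U)\psi(U)$. By (6), $\mathrm E\sum_Uw(U)^2$ is the double sum in (2). By the Cauchy–Schwarz inequality, it remains to bound $\mathrm E\sum_U\psi(U)^2$. Lemmas 1–2 and $p^2D\le1$ yield

$$\mathrm E\sum_U\psi(U)^2=\mathrm E\{F_0-2pF_1+2p^2F_1+2p^2F_2\}\le\mathrm E\{Z+\gamma F_1\}.$$

Every edge of $\mathcal G$ comes from a hyperplane crossing a short edge, so $\mathrm EF_1\le\sum_{\text{short}}\ell_e$.

The cells along a short edge are connected in $\mathcal G$, and the ends of an uncrossed long edge lie in the same cell. Thus $Z$ is at most $m$ plus the number of crossed long edges, and $\mathrm EZ\le m+\sum_{\text{long}}(1-e^{-\ell_e})$. This proves both assertions. □

Lemmas 3–6 prepare the proofs of Theorems 2–4.

**Lemma 3.** *Under the assumptions of Theorem 2, $I_k+I_{-k}\le\{2+o(1)\}/\underline\tau$, uniformly over $1\le k\le k_{\underline\tau}$ and admissible sets of $N$ readings.*

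**Proof.** Let $T=(B/k_{\underline\tau})^{1/2}$, so that $T\to\infty$ and eventually $T\le B$. For $b\ge1$ and $\zeta=b+\mathrm i\omega$, the Fourier transform of $e^{-b|u|}(1-|u|/T)_+$ is

$$2\,\mathrm{Re}\Big(\frac1\zeta-\frac{1-e^{-T\zeta}}{T\zeta^2}\Big)\le\Big(1+\frac2T\Big)\frac{2b}{|\zeta|^2}.$$

Hence $(1+2/T)e^{-b|u|}-e^{-b|u|}(1-|u|/T)_+$ is positive definite, and so is its product with $e^{-a\|\boldsymbol z\|}$. Moreover,

$$(1-|u_i-u_j|/T)_+=T^{-1}\int1\{u_i,u_j\in[u,u+T]\}\,du.$$

Join the readings of each sensor in time order, and measure these steps in the norm $a\|\boldsymbol z\|+b|u|$. For the window $[u,u+T]$, let $N(u)$ be the number of readings in it and $w(u)$ the sum of their weights. Let $M_{ab}(u)$ be $m$ plus the sum of $\kappa(\ell_e)$ over the steps inside it. Write $\langle\cdot\rangle=T^{-1}\int\cdot\,du$, with the integral taken over $\{u:N(u)>0\}\subset[-T,B]$.

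In each window, apply Theorem 1 to the field and the Cauchy–Schwarz inequality to the nugget. This gives

$$(1+2/T)\,\boldsymbol w^\top\boldsymbol\Gamma\boldsymbol w\ge\langle w(u)^2/S(u)\rangle,\qquad \frac1{S(u)}=\frac{\sigma_0^2}{N(u)}+\int\frac{\mu(da,db)}{M_{ab}(u)}.\tag{7}$$

We next bound $\langle S\rangle$. Clearly $\langle N(u)\rangle=N$. There are at most $N$ steps, with total length at most $\Lambda(a,b)$. Since $\kappa$ is concave and increasing with $\kappa(0)=0$,

$$\langle M_{ab}\rangle\le2mB/T+N\kappa\{\Lambda(a,b)/N\}\le(1+C/T)N\kappa\{\Lambda(a,b)/N\}.$$

The last inequality uses $mB\le BW\le CN\kappa(BW/N)$, which follows from (A.2). Multiply the definition of $1/S$ by $S^2$, integrate, and apply the Cauchy–Schwarz inequality to each term. We obtain

$$\langle S\rangle\ge\langle S\rangle^2\Big\{\frac{\sigma_0^2}N+\int\frac{\mu(da,db)}{\langle M_{ab}\rangle}\Big\},$$

so that $\langle S\rangle\le(1+C/T)/\underline\tau$.

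Finally, let $x=\pi kT/B$, which tends to zero uniformly in $k$, and put $G_{\pm k}(u)=(x/\sin x)\,\phi_{\pm k}\{(u+T/2)/B\}$. The average of $G_{\pm k}$ over $[u_i-T,u_i]$ is $\phi_{\pm k}(t_i)$. Therefore $\boldsymbol w^\top\boldsymbol\phi_{\pm k}=\langle w(u)G_{\pm k}(u)\rangle$, and (7) gives $I_{\pm k}\le(1+2/T)\langle G_{\pm k}^2S\rangle$. The lemma follows from $G_k^2+G_{-k}^2=2(x/\sin x)^2$. □

**Lemma 4.** *Under the assumptions for the lower bound in Theorem 4, every admissible set of readings satisfies $\sum_{B\le k\le2B\Omega}I_k/k^2\le CW$.*

**Proof.** Tessellate only the spatial domain, using the Euclidean norm. By (6),

$$\boldsymbol w^\top\boldsymbol\Gamma\boldsymbol w\ge\sigma_1^2\,\mathrm E\sum_U\sum_{\boldsymbol z_i,\boldsymbol z_j\in U}w_iw_je^{-|u_i-u_j|}.$$

Order the readings by time. Let $\delta_i$ be the gap in $u$ between reading $i$ and the preceding reading in its cell, with $\delta_i=\infty$ if there is none.

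Within a cell, $e^{-|u_i-u_j|}$ is the covariance of an Ornstein–Uhlenbeck process. Passing to its independent innovations shows that the squared norm of $e^{2\pi\mathrm iku/B}$ dual to this quadratic form is the sum, over the readings in the cell, of

$$e_k(\delta_i)=\frac{|e^{2\pi\mathrm ik\delta_i/B}-e^{-\delta_i}|^2}{1-e^{-2\delta_i}}=\tanh\frac{\delta_i}2+\frac{2\sin^2(\pi k\delta_i/B)}{\sinh\delta_i}.$$

Here $e_k(0)=0$ and $e_k(\infty)=1$. The Cauchy–Schwarz inequality over cells and over $\mathcal H$ gives $I_k\le2\sigma_1^{-2}\,\mathrm E\sum_ie_k(\delta_i)$.

We have $\sum_{k\ge B}k^{-2}\le2/B$, and $\sum_{1\le k\le2B\Omega}k^{-2}\sin^2(kx)\le\min(3x,2B\Omega x^2)$ for $x\ge0$. Since $\sinh\delta\ge\delta$, it follows that

$$\sum_{B\le k\le2B\Omega}e_k(\delta)/k^2\le CB^{-1}\min(1,\Omega\delta).$$

At most $m$ readings are the first of their sensor. The expected number of readings in a different cell from their sensor's previous reading is at most the total distance traveled, and hence at most $mvB$. For every other reading, $\delta_i$ is at most the time since that sensor's previous reading, and these times sum to at most $mB$. Therefore

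$$\mathrm E\sum_i\min(1,\Omega\delta_i)\le m+mvB+\Omega mB\le2BW,$$

which proves the lemma. □

**Lemma 5.** *Let finitely many coefficients be $\theta_k=\rho_k\xi_k$ with $\rho_k>0$, and let the others be zero. Suppose the $\xi_k$ are iid with a compactly supported $C^1$ density of finite Fisher information $\mathcal I$. Then, for every design and estimator,*

$$\mathrm E(\widehat\theta_k-\theta_k)^2\ge(\mathrm EI_k+\mathcal I/\rho_k^2)^{-1},$$

*where the expectations include the prior.*

**Proof.** Fix the coefficients and the seed. By induction, the conditional law of each reading given the earlier ones is the Gaussian law that it would have if the selected points were fixed in advance. The likelihood is thus the usual Gaussian likelihood, evaluated at the realized design.

The score for $\theta_k$ is $\sum_ic_i\epsilon_i$. Here the standardized innovations $\epsilon_i$ are iid $N(0,1)$, the $c_i$ are predictable, and $\sum_ic_i^2=I_k\le2N/\sigma_0^2$. The score therefore has mean zero, and its variance is the expectation of $I_k$.

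The van Trees inequality [8] bounds the Bayes risk below by the reciprocal of the sum of the mean Fisher information and the prior's Fisher information. Apply it conditionally on the seed and the other coefficients, and then use Jensen's inequality. □

**Lemma 6.**

(i) *For $f\in\mathcal F$, the coefficients $\widetilde\theta_k=M^{-1}\sum_{i=0}^{M-1}f(i/M)\phi_k(i/M)$ satisfy $\sum_{|k|<M/2}(\widetilde\theta_k-\theta_k)^2\le CM^{-2\alpha}$.*

(ii) *Let $X$ be a centered Gaussian process with covariance $e^{-|u-u'|}$. For $1\le B\le M$, $|k|\le M/2$ and any $t_0$,*

$$\mathrm{Var}\Big[\frac1M\sum_{i=0}^{M-1}X\{B(t_0+i/M)\}\phi_k(t_0+i/M)\Big]\le\frac{CB}{B^2+k^2}.$$

(iii) *If $2r\max_j(1+v_j)\le A$ and $2Wr^d\le A^d$, then $[0,A]^d$ contains parallel segments of lengths $v_jr$ at mutual distance at least $r$.*

**Proof.** For (i), use complex Fourier coefficients $c_k$. The error at frequency $k$ is $\sum_{l\ne0}c_{k+lM}$. Since $2\alpha>1$, its squared modulus is at most $CM^{-2\alpha}\sum_{l\ne0}|k+lM|^{2\alpha}|c_{k+lM}|^2$. Now sum over $k$.

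For (ii), write $X_i$ for the sampled values. Let $\varrho=e^{-B/M}$, $\zeta=e^{2\pi\mathrm ik/M}$ and $Y=\sum_iX_i\zeta^i$. Then

$$(1-\varrho\zeta)Y=X_0-\varrho X_{M-1}+\sum_{i=1}^{M-1}(X_i-\varrho X_{i-1})\zeta^i.$$

The right side has $L^2$ norm at most $2+\sqrt{2B}$. Also,

$$|1-\varrho\zeta|^2=(1-\varrho)^2+4\varrho\sin^2(\pi k/M)\ge c(B^2+k^2)/M^2.$$

The variance in (ii) is at most $2M^{-2}\mathrm E|Y|^2$, which gives the bound.

For (iii), take at least $(A/r)^{d-1}$ parallel lanes of length $A$, spaced $r$ apart. Fill them in turn with intervals of lengths $(1+v_j)r$. Every lane that is left behind is at least half full, so all the intervals fit. Use the first $v_jr$ units of each interval. □

**Proof of Theorem 2.** We follow the van Trees approach to Pinsker's bound [3]. Write $\tau=\underline\tau$ and fix $\epsilon\in(0,1)$. In Lemma 5, choose a density with $\mathrm E\xi_k^2=1$ and $\mathcal I\le1+\epsilon$, by smoothly truncating and rescaling the normal density. Take

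$$\rho_k^2=(1-\epsilon)\tau(|k_\tau/k|^\alpha-1),\qquad 1\le|k|<k_\tau.$$

By Lemmas 3 and 5, and convexity within each pair $\pm k$, the Bayes risk for these coefficients is at least

$$\sum_{1\le k<k_\tau}\frac2{\{1+o(1)\}/\tau+(1+\epsilon)/\rho_k^2}\ge\Big\{\frac{1-\epsilon}{1+\epsilon}+o(1)\Big\}\,2\tau\sum_{1\le k<k_\tau}\{1-(k/k_\tau)^\alpha\}\sim\frac{1-\epsilon}{1+\epsilon}P(\tau).$$

It remains to remove the event $f\notin\mathcal F$. By (3), the sum $\sum_k(2\pi|k|)^{2\alpha}\theta_k^2$ has mean $(1-\epsilon)Q+o(1)$. It has $\mathcal O(k_\tau)$ independent terms, each $\mathcal O(1/k_\tau)$. Hoeffding's inequality gives $\Pr(f\notin\mathcal F)\le e^{-ck_\tau}$.

Clipping the estimates of these coefficients to $[-\sqrt Q,\sqrt Q]$ does not increase their loss on $\mathcal F$. After clipping, the loss is $\mathcal O(k_\tau)$ on the whole support of the prior. The event $f\notin\mathcal F$ therefore contributes $\mathcal O(k_\tau e^{-ck_\tau})$, which is negligible compared with $P(\tau)\asymp k_\tau^{-2\alpha}$. All bounds are uniform over designs and estimators. Letting $\epsilon\to0$ completes the proof. □

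**Proof of Theorem 3.** By (A.3) and Lemma 6(iii), the sweep design exists for some $r\to\infty$ with $r\le B$. By (A.2), $\min_jN_j\ge cB$ and $N'\sim N$.

We first bound the row sums of $\boldsymbol\Gamma$. A *leg* consists of the readings of one sensor with $u\in[lr,(l+1)r)$, for an integer $l$. Fix $(a,b)$. In the norm $a\|\boldsymbol z\|+b|u|$, a leg of sensor $j$ is equally spaced along a line, with spacing

$$\ell_j=B(av_j+b)/N_j\ge\Lambda(a,b)/N.$$

The inequality holds if $a=b=1$ or if the speeds are equal. The leg containing reading $i$ thus contributes at most $\coth(\ell_j/2)$ to the $i$th row sum of this exponential kernel.

For any other leg, say of sensor $j$, let $\Delta$ be the distance from $\boldsymbol z_i$ to its segment plus the distance from $u_i$ to its time interval. Index its readings by integers $h$, with $h=0$ nearest to reading $i$. By the triangle inequality, reading $h$ is at distance at least

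$$\max(\Delta,|h|\ell_j/2)\ge\Delta/2+|h|\ell_j/4.$$

This leg therefore contributes at most $e^{-\Delta/2}\coth(\ell_j/8)\le4e^{-\Delta/2}\coth(\ell_j/2)$. Integrating over $\mu$ gives

$$\sum_{i'}\Gamma_{ii'}\le N\overline\tau(1+4\epsilon_i),\qquad \epsilon_i=\sum_{\text{other legs}}e^{-\Delta/2}.$$

For $l\ge1$, at most $(2l+1)^d$ segments come within distance $lr$ of $\boldsymbol z_i$, since they are $r$-separated. Hence

$$\epsilon_i\le C\big\{e^{-\mathrm{dist}(u_i,r\mathbb Z)/2}+e^{-r/2}\big\}.$$

Each sensor reads on a regular grid in $[0,B]$ with bounded spacing, so the average of the $\epsilon_i$ is $\mathcal O(1/r)$.

For $|k|\le k_{\overline\tau}=o(B)$, we have $\sum_i\phi_k(t_i)^2=N'$ and $\phi_k^2\le2$. The entries of $\boldsymbol\Gamma$ are nonnegative, so uniformly in these $k$,

$$\mathrm{Var}\,\widehat\theta_k\le(N')^{-2}\sum_i\phi_k(t_i)^2\sum_{i'}\Gamma_{ii'}\le\{1+o(1)\}\overline\tau.$$

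By Lemma 6(i), the $L^2$ norm of the bias of $\widehat f$ is at most $\sqrt Q(2\pi k_{\overline\tau})^{-\alpha}+CB^{-\alpha}$, and the second term is negligible. By (3), the maximal risk is at most

$$\{1+o(1)\}\Big\{\frac Q{(2\pi k_{\overline\tau})^{2\alpha}}+\frac{4\alpha^2\,\overline\tau k_{\overline\tau}}{(\alpha+1)(2\alpha+1)}\Big\}=\{1+o(1)\}P(\overline\tau).$$

Next, $\kappa(\ell)\coth(\ell/2)$ is at most $0.8\coth(0.8)<1.21$ for $\ell\le1.6$, and at most $1+e^{-1.6}<1.21$ for $\ell\ge1.6$. Thus $\overline\tau\le1.21\,\underline\tau$.

If $d\le3$ and $N/(BW)\to\infty$, then (5) and Theorem 2 give $\mathcal R_N\sim P(\tau^*)$. This holds however fast $N$ grows. Choosing $N$ so large that $\mathcal R_N-\mathcal R_\infty=o\{P(\tau^*)\}$ gives the assertion for $\mathcal R_\infty$. □

**Proof of Theorem 4.** *Lower bound.* Use the frequencies $B\le k\le2B\sqrt\Omega$, over which $\sum1/k\asymp J$. In Lemma 5, take a fixed density on $[-1,1]$ and $\rho_k^2=c_0J/(Wk)$. Since $(B\Omega)^{2\alpha}\le W$,

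$$\sum_k(2\pi k)^{2\alpha}\rho_k^2\le Cc_0JB^{2\alpha}\Omega^\alpha/W\le Cc_0J\Omega^{-\alpha}.$$

This is at most $Q$ for a small constant $c_0$, so the prior is supported on $\mathcal F$. Lemma 5, the Cauchy–Schwarz inequality and Lemma 4 give, for every $N$,

$$\mathcal R_N\ge\inf_{\text{designs}}\frac{(\sum_k1/k)^2}{\sum_k(\mathrm EI_k+\mathcal I/\rho_k^2)/k^2}\ge\frac{cJ^2}{W+(W/J)\sum_k1/k}\ge\frac{cJ^2}W.$$

*Upper bound.* Form $J$ groups of $m'=\lfloor m/J\rfloor\ge m/(2J)$ sensors, and let $B_0=\lceil B\rceil$. For $0\le j\le J-2$, each sensor in group $j$ makes $M_j=2^{j+1}B_0$ round trips at speed $v$, on a segment of length

$$L_j=vB/(2M_j)\asymp v2^{-j}.$$

The last group is static. By Lemma 6(iii) with $r=1$, all segments and static sites can be placed at mutual distance at least one. Every sensor reads at $t=i/M$, $0\le i<M$, where $M$ is a large multiple of all the $M_j$.

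The frequencies are assigned as follows.

- Group $0$ estimates $\theta_k$ for $|k|\le B_0$.
- Group $j$, for $1\le j\le J-2$, covers $2^{j-1}B_0<|k|\le2^jB_0$.
- The static group covers any remaining $|k|\le W^{1/(2\alpha)}$.

Each estimate is the average of $y_i\phi_k(t_i)$ over its group, and all other coefficients are set to zero. The squared truncation bias is at most $C/W$. The nugget contribution and, by Lemma 6(i), the discretization bias vanish as $M\to\infty$. It remains to bound the variance due to $\varepsilon_1$.

Split the readings of a sensor in group $j\le J-2$ according to their phase within the round trip. Each phase gives $M_j$ equally spaced readings at one site, and Lemma 6(ii) applies to its average. By separability and the Cauchy–Schwarz inequality, two such averages at sites $\boldsymbol z$ and $\boldsymbol z'$ have covariance at most

$$Ce^{-\|\boldsymbol z-\boldsymbol z'\|}\,B/(B^2+k^2).$$

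As $M\to\infty$, the sites become uniform on the segments. Over a segment of length $L_j$ at distance $\Delta$ from $\boldsymbol z$, the average of $e^{-\|\boldsymbol z-\boldsymbol z'\|}$ is at most $Ce^{-\Delta/2}/(1+L_j)$. The sum of $e^{-\Delta/2}$ over the separated segments is bounded. Hence, for large $M$, the total variance from group $j$ is at most

$$\frac C{m'(1+v2^{-j})}\sum_{k\text{ assigned to }j}\frac B{B^2+k^2}\le\frac{C2^{-j}}{m'(1+v2^{-j})}\le\frac C{m'(1+v)}.$$

Since $2^{J-2}B_0\ge B\Omega$, the static group has frequencies to estimate only if $\Omega=1+v$. By Lemma 6(ii) and the separation of its sites, its total variance is then at most

$$\frac C{m'}\sum_{|k|>B\Omega}\frac B{k^2}\le\frac C{m'(1+v)}.$$

Summing over the $J$ groups and adding the squared bias gives $\mathcal R_\infty\le CJ^2/W$. □
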